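\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Two-way classical communication breaks\\the equivalence of quantum insertions\\and deletions over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shibayama and Ouyang proved that a quantum code corrects $t$ insertions if and only if it corrects $t$ deletions.
We show that, for qudits of large dimension $q$, this equivalence fails once the receiver and the sender may exchange two classical messages, even though recovery must still be exact and certain.
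For fixed length $N$, fixed $1\le t<N$ and large $q$, the insertions then cost $\Theta(\log\binom{N+t}{t})$ qubits, whereas the deletions cost at least $t\log_2q$ qubits.
For fixed $N$, the largest correctable number of insertions grows linearly in $q$.
With no limit on the number of messages and $q$ large enough, a qubit can be protected against $t_1$ insertions and $t_2$ deletions if and only if $t_2+\min\{t_1,t_2\}<N$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A deletion gives a qudit to the environment, while an insertion leaves every transmitted qudit with the receiver.
Quantum codes cannot exploit this difference.
Shibayama and Ouyang \cite{SO} proved that the ability of a code to correct $t_1$ separable insertions and $t_2$ deletions depends only on $t_1+t_2$.
By the quantum Singleton bound \cite{Rains}, each insertion therefore costs at least two qudits of redundancy, although nothing has been lost.

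Later work has widened the error model.
Nakamura, Sato and Nozaki \cite{NSN} extended the equivalence to all insertions that are quantum channels, and showed that it fails for generalized insertions that are not channels.
Bulled and Ouyang \cite{BO} gave explicit conditions for permutation-invariant codes.
In these works the decoder acts alone.
For other kinds of noise, it is known that classical messages from the sender do not help exact correction, but that messages in both directions can help \cite{BDSW,BDS}.
Ambainis and Gottesman \cite{AG} studied exact two-way protocols for a bounded number of Pauli errors.
Eisert et al.\ \cite{Eisert} studied the distillation of entangled pairs whose order has been forgotten.

The classical equivalence is due to Levenshtein \cite{Lev}.
Classically, interaction makes it cheap to identify the correct word in a short list with zero error: the receiver names a hash function that separates the candidates, and the sender returns its value \cite{Orl}.
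This idea does not carry over directly to quantum data.
A receiver who compares the candidates will sometimes find that an inserted symbol equals a transmitted one, and the transmitted symbol has then been measured.
Random tags, as used in approximate codes \cite{CGS}, make such collisions unlikely but do not exclude them.

This paper keeps the channels of \cite{SO} and the demand for exact recovery, and allows noiseless classical communication.
We show that one message from the receiver, followed by one from the sender, already destroys the equivalence when the qudit dimension $q$ is large.
The table gives the number of qudits that can be protected against $t<N$ errors at length $N$, as $q\to\infty$.
\begin{center}
\begin{tabular}{l|cc}
classical messages&$t$ insertions&$t$ deletions\\\hline
none, or from the sender only&$\le\max\{0,N-2t\}$&$\le\max\{0,N-2t\}$\\
in both directions&$N-o(1)$&$N-t-o(1)$
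\end{tabular}
\end{center}
We use two constructions, each with a corresponding converse bound.
The first is a measurement that assigns different labels to all received qudits with certainty.
The second shows that a code satisfying the Knill-Laflamme (KL) conditions only up to a factor of two gives exact recovery, at the price of one qubit.

Section \ref{pre} defines the protocols and states the main theorems.
Section \ref{lems} contains three lemmas on two-way protocols, and Section \ref{kraus} contains estimates for the Kraus operators of insertions.
Section \ref{prf} proves the main theorems, and Section \ref{conc} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{pre}

We write $[n]=\{1,\dots,n\}$ and $H=\C^q$ with $q\ge2$.
A \emph{word} is a standard basis vector of a tensor power of $H$.
Let $|\Phi_d\rangle=d^{-1/2}\sum_{i=0}^{d-1}|i\rangle|i\rangle$, and recall that $(M^\top\otimes\Id)|\Phi_d\rangle=(\Id\otimes M)|\Phi_d\rangle$.
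All spaces have finite dimension, and logarithms have base $2$.
We denote conditional von Neumann entropy by $S(\cdot|\cdot)$ and conditional mutual information by $I(\cdot\,;\cdot|\cdot)$.

\subsection{Insdel errors and Knill-Laflamme conditions}

Let $P\subset[n+t]$ with $|P|=t$, and let $a\in H^{\otimes t}$.
The operator $I_{P,a}:H^{\otimes n}\to H^{\otimes(n+t)}$ places $a$ at the positions in $P$ and its input at the other positions, preserving the order of both.
Put $D_{P,a}=I_{P,a}^\dag$.

Throughout, $t_1\ge0$ and $0\le t_2<N$.
A $(t_1,t_2)$-\emph{insdel channel} \cite{SO} traces out $t_2$ of its $N$ input qudits and then inserts $t_1$ qudits in a product state.
The positions and the inserted state are drawn from arbitrary distributions.
Define
\[
\E_{t_1,t_2}=\operatorname{span}\{I_{P,a}D_{Q,b}:|P|=t_1,\ |Q|=t_2,\ a,b\text{ words}\}.
\]
The Kraus operators of every such channel lie in $\E_{t_1,t_2}$, and each displayed generator is a Kraus operator of some such channel.

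Let $V:\C^d\to H^{\otimes N}$ be the encoding isometry of a code, and let $E_1,\dots,E_e$ span $\E_{t_1,t_2}$.
The \emph{Gram matrix} of the code is
\begin{equation}\label{gram}
G=\sum_{i,j}V^\dag E_i^\dag E_jV\otimes|i\rangle\langle j|.
\end{equation}
The KL conditions state that $G=\Id\otimes g$ for some matrix $g$.
We use their sufficiency in the following form, in which the operators need not be square.

\begin{fact}[\cite{KL,Shi}]\label{kl}
Let $\Pi$ be a projector, and let $F_1,\dots,F_e$ satisfy $\Pi F_i^\dag F_j\Pi\in\C\Pi$ for all $i,j$.
Then there is a channel whose Kraus operators $R_l$ satisfy $R_lF_i\Pi\in\C\Pi$ for all $l,i$.
\end{fact}

\subsection{Protocols with classical communication}

\begin{dfn}[$(t_1,t_2)$-protocol]\label{protocol}
Alice prepares a pure state $|\psi\rangle\in A\otimes H^{\otimes N}$, keeps $A$, and sends the $N$ qudits to Bob.
They then perform finitely many rounds of local operations and noiseless classical communication (LOCC).
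This is a $(t_1,t_2)$-protocol of dimension $K$ if their output is exactly $|\Phi_K\rangle$, with probability one, for every $(t_1,t_2)$-insdel channel.
It is a two-message protocol if the only messages are one from Bob followed by one from Alice.
For given $N$ and $q$, let $K(t_1,t_2)$ be the largest dimension of a $(t_1,t_2)$-protocol.
\end{dfn}

By teleportation, a protocol of dimension $K$ transmits an arbitrary $K$-dimensional state exactly.
In a two-message protocol, the teleportation data can be added to Alice's message.

Suppose that only Alice sends messages.
Fixing an outcome of her operations then gives a $K$-dimensional code, as in \cite{BDSW}.
If $t=t_1+t_2<N$, this code corrects $t$ deletions by \cite{SO}, so $K\le\max\{1,q^{N-2t}\}$ by the quantum Singleton bound.
This is the first row of the table above.

We may assume that discarded systems are measured in a basis.
The LOCC part of a protocol then has Kraus operators $X\otimes Y$ with values in $\C^K\otimes\C^K$, which we call its \emph{branches}.
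Since the target state is pure, Definition \ref{protocol} is equivalent to
\begin{equation}\label{branch}
(X\otimes YE)|\psi\rangle\in\C|\Phi_K\rangle
\quad\text{for all branches and all }E\in\E_{t_1,t_2}.
\end{equation}
It suffices to check (\ref{branch}) on the generators of $\E_{t_1,t_2}$.
Conversely, a protocol succeeds on every state supported on $(\Id\otimes\E_{t_1,t_2})|\psi\rangle$.
We combine this observation with the monotonicity of squashed entanglement.\begin{fact}[\cite{CW}]\label{sq}
If LOCC turns $\rho_{AB}$ into $|\Phi_K\rangle$ with probability one, then $2\log K\le I(A;B|E)$ for every extension $\rho_{ABE}$.
\end{fact}

A protocol for qudits of dimension $q'\le q$ also works in dimension $q$.
Alice uses a subspace $\C^{q'}$, and Bob tests each received qudit and resets it to $|0\rangle$ if it lies outside this subspace.
The transmitted qudits pass the test undisturbed.

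\subsection{Our main theorems}

The first theorem concerns insertions alone.

\begin{thm}\label{main1}
Let $N,t\ge1$ and $m=\binom{N+t}{t}$.
\begin{itemize}
\item[1.] For every $q$,
\[
\left\lfloor\frac{q}{N+t}\right\rfloor^N\le K(t,0)\le\max\left\{1,\left(\frac{2Nq}{t+1}\right)^N\right\}.
\]
Moreover, $K(t,0)=1$ if $t\ge(q-1)N$.
\item[2.] If $t<N$ and $q\ge144Nm^2$, then
\[
\frac{q^N}{576\,m^2}\le K(t,0)\le\sqrt{\frac2m}\;q^N.
\]
\end{itemize}
Both lower bounds are achieved by two-message protocols.
\end{thm}

For fixed $N$, part 1 determines $K(t,0)$ up to a constant factor for all $q$ and $t$.
In the range of part 2, the loss $N\log q-\log K(t,0)$ is $\Theta(\log m)$, with absolute constants.

The second theorem includes deletions, and its alphabet does not grow with the length.

\begin{thm}\label{main2}
Put $u=t_2+\min\{t_1,t_2\}$.
\begin{itemize}
\item[1.] For every $q$, we have $K(t_1,t_2)\le q^{N-t_2}$, and $K(t_1,t_2)=1$ if $u\ge N$.
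\item[2.] For all $\varepsilon,\gamma>0$ there is $q_0=q_0(\varepsilon,\gamma)$ such that
\[
\log_qK(t_1,t_2)\ge N-u-\varepsilon N
\]
for all $q\ge q_0$, all $N$, and all $t_1\le\gamma N$ and $t_2<N$.
\end{itemize}
\end{thm}

Taking $\varepsilon<1/N$, we see that for fixed $N,t_1,t_2$ and large $q$, we have $K(t_1,t_2)\ge2$ if and only if $u<N$.
Next fix $0<\delta<1$ and a sufficiently large $q$, and let $N$ grow.
The optimal rate is then within $\varepsilon$ of $1$ for $\delta N$ insertions, and within $\varepsilon$ of $1-\delta$ for $\delta N$ deletions.

For $t\ge N$, both messages in Theorem \ref{main1} are needed, and their order matters.

\begin{prop}\label{order}
Let $t\ge N$.
A $(t,0)$-protocol in which Alice sends no message after receiving one has dimension $1$.
\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lemmas on two-way protocols}\label{lems}

Suppose that Alice holds $N$ qudits and Bob holds $n\ge N$ qudits.
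Let $f:[N]\to[n]$ be an injection and let $a\in H^{\otimes(n-N)}$.
We denote by $|\Omega_{f,a}\rangle$ the vector in which Alice's qudit $i$ forms the state $|\Phi_q\rangle$ with Bob's qudit $f(i)$ for each $i$, and Bob's other qudits carry $a$.
Let $\mathcal W$ be the span of all these vectors.

\begin{lem}\label{distinct}
Let $n\le q$ and $k=\lfloor q/n\rfloor$.
There is a two-message LOCC operation each of whose branches maps $\mathcal W$ into $\C|\Phi_k\rangle^{\otimes N}$.
\end{lem}

The proof uses a square-root measurement \cite{HW} built from rotated subspaces of distinct symbols.
Such subspaces are also combined with Schur-Weyl duality in \cite{MPSY}, for a different purpose.

\begin{proof}
Choose mutually orthogonal diagonal projectors $\Pi_1,\dots,\Pi_n$ of rank $k$ on $H$.
For a permutation $\pi$ of $[n]$, define
\[
\Delta_\pi=\Pi_{\pi(1)}\otimes\dots\otimes\Pi_{\pi(n)},\qquad
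\Delta=\sum_\pi\Delta_\pi,\qquad
Z=\int U^{\otimes n}\Delta(U^\dag)^{\otimes n}\,dU,
\]
where $dU$ is the Haar probability measure on the unitary group of $H$.
The operator $Z$ commutes with every $U^{\otimes n}$.
By Schur-Weyl duality, it lies in the algebra $\mathcal S$ spanned by the permutations of the $n$ qudits.

We first show that $Z$ is invertible.
The projector $\Theta$ onto $\ker Z$ is a polynomial in $Z$, so $\Theta\in\mathcal S$.
If $Zv=0$, the continuous function $\|\Delta(U^\dag)^{\otimes n}v\|^2$ has integral zero, so $\Delta v=0$.
Thus $\Delta\Theta=0$, and hence $\Theta\Delta=0$.
In particular, $\Theta$ annihilates $e_1\otimes\dots\otimes e_n$, where $e_i$ is a unit vector in the range of $\Pi_i$.
The $n!$ permutations of this vector are orthonormal, so every coefficient of $\Theta$ vanishes.
Therefore $Z$ is invertible, and $Z^{-1/2}\in\mathcal S$.

By Carath\'eodory's theorem, $Z=\sum_jw_jU_j^{\otimes n}\Delta(U_j^\dag)^{\otimes n}$ for finitely many unitaries $U_j$ and probabilities $w_j$.
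The operators
\[
Y_{j,\pi}=\sqrt{w_j}\,\Delta_\pi(U_j^\dag)^{\otimes n}Z^{-1/2}
\]
satisfy $\sum_{j,\pi}Y_{j,\pi}^\dag Y_{j,\pi}=\Id$.
Bob performs this measurement and sends $j$.
Alice applies $U_j^\top$ to each of her qudits and measures each with $\{\Pi_1,\dots,\Pi_n,\Id-\sum_\ell\Pi_\ell\}$.
She sends the outcomes $\ell_1,\dots,\ell_N$.
If these are distinct elements of $[n]$, Bob keeps his qudits $\pi^{-1}(\ell_1),\dots,\pi^{-1}(\ell_N)$.
Otherwise they output a fixed state.

The space $\mathcal W$ is invariant under permutations of Bob's qudits, and hence under $Z^{-1/2}$.
It is also invariant under $(U_j^\top)^{\otimes N}\otimes(U_j^\dag)^{\otimes n}$, because $U_j^\top\otimes U_j^\dag$ fixes $|\Phi_q\rangle$.
It remains to apply the projectors to a vector $|\Omega_{f,a}\rangle$.
The result is zero unless $\pi(f(i))=\ell_i$ for all $i$.
In that case Bob keeps exactly the qudits $f(1),\dots,f(N)$, and the $i$th pair is maximally entangled on the range of $\Pi_{\ell_i}$.
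Both parties identify this range with $\C^k$.
\end{proof}

\begin{ex}
Let $N=1$, $n=2$ and $q=4$.
Then $Z$ equals $2/5$ on the symmetric subspace and $2/3$ on the antisymmetric subspace.
Bob's measurement splits $\C^4$ into two orthogonal planes, and always leaves one of his qudits in each.
Alice's reply tells him which plane holds her partner, and they share $|\Phi_2\rangle$.
\end{ex}

The next lemma relaxes the KL conditions.
Its proof does not depend on the type of noise.

\begin{lem}\label{relax}
Let $d\ge2$ be a power of two.
Suppose that the Gram matrix (\ref{gram}) of a $d$-dimensional code satisfies
\[
\Id\otimes g\le G\le2\,\Id\otimes g
\]
for some $g\ge0$.
Then there is a two-message protocol of dimension $d/2$.
\end{lem}

\begin{proof}
Let $R$ range over the $d^2$ Hermitian Pauli strings on $\C^d$.
We also write $R$ for $R\otimes\Id$.
The average of $RGR$ has the form $\Id\otimes\bar g$, and $\bar g\ge g$.
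Define
\[
G_R=d^{-2}\,(G-RGR+\Id\otimes\bar g).
\]
Since $RGR\le2\,\Id\otimes g\le G+\Id\otimes\bar g$, we have $G_R\ge0$.
Moreover, $\sum_RG_R=G$.

Define $T$ by $T(x\otimes|i\rangle)=E_iVx$, so that $G=T^\dag T$.
Let $T^+$ be its Moore-Penrose inverse, and put $M_R=(T^+)^\dag G_RT^+$.
The operators $M_R$ are positive semidefinite, and their sum is the projector onto the range of $T$.
Together with the complementary projector, whose outcome never occurs, they form a measurement.
Since $\ker T=\ker G\subset\ker G_R$, we have $T^\dag M_RT=G_R$.

Alice prepares $(\Id\otimes V)|\Phi_d\rangle$.
Bob measures with the Kraus operators $M_R^{1/2}$ and sends $R$.
If $R\ne\Id$, let $\Pi_+,\Pi_-$ be the eigenprojectors of $R$.
If $R=\Id$, let them be any two fixed complementary projectors of rank $d/2$.
Alice measures $\{\Pi_+^\top,\Pi_-^\top\}$ and sends the outcome, which we denote by $\Pi^\top$.

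After the error $E_i$, the unnormalized state is $(\Id\otimes F_i\Pi)|\Phi_d\rangle$, where $F_i=M_R^{1/2}E_iV$.
Because $R\Pi=\pm\Pi$, we have $\Pi(G-RGR)\Pi=0$.
Hence
\[
\Pi F_i^\dag F_j\Pi=d^{-2}\,\bar g_{ij}\,\Pi.
\]
By Fact \ref{kl}, Bob can restore the maximally entangled state on the range of $\Pi$, which has dimension $d/2$.
\end{proof}

The last lemma is the adaptive hashing argument of Ambainis and Gottesman \cite{AG}.
We include a proof without optimizing the constant.
The Bell basis of $n$ qubit pairs is indexed by $\F_2^{2n}$ in the usual way.

\begin{lem}\label{hash}
Suppose that a state of $n$ qubit pairs is supported on the Bell vectors indexed by a known set $J$.
If $n>\lceil\log|J|\rceil+5$, then LOCC extracts $n-\lceil\log|J|\rceil-5$ copies of $|\Phi_2\rangle$ with probability one.
\end{lem}

\begin{proof}
For any nonzero linear form $\ell$ on $\F_2^{2n}$, one hashing step \cite{BDSW} reveals $\ell(e)$ and consumes one pair.
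It maps the Bell vector $e$ to a Bell vector of the other pairs that is determined by $e$.

By Parseval's identity, $\sum_\ell\big(\sum_{e\in J}(-1)^{\ell(e)}\big)^2=4^n|J|$.
The term $\ell=0$ is at least $|J|$, so some other term is at most $|J|$.
After this form is measured, at most $(|J|+\sqrt{|J|})/2$ candidates remain.
Thus $z=\sqrt{|J|}$ is replaced by at most $(z+\frac12)/\sqrt2$.
The fixed point of this map is less than $1.21$.
After $\lceil\log|J|\rceil+5$ steps we have $z<1.21+2^{-5/2}<\sqrt2$.
One candidate remains, and Bob corrects it with a Pauli operator.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Kraus operators for insertion errors}\label{kraus}

In this section $t\ge1$ and $m=\binom{N+t}{t}$.
We first construct a code to which Lemma \ref{relax} applies.
It makes different sets of insertion positions nearly orthogonal in operator norm, much as Pauli manipulation detection codes \cite{Berg} do for Pauli errors.

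\begin{lem}\label{cubic}
Let $t<N$, let $p>\max\{N,3\}$ be prime, and let $q=pk$ for a positive integer $k$.
There is a code of dimension $q^N/p$ whose Gram matrix, for the operators $I_{P,a}$ with $a$ a word, satisfies
\[
\|G-\Id\|\le2(m-1)/\sqrt p.
\]
\end{lem}

\begin{proof}
Write $H=\C^p\otimes\C^k$ and $\omega=e^{2\pi i/p}$.
For each coset $L$ of the line spanned by $(1,\dots,1)$ in $\F_p^N$, put
\[
|c_L\rangle=p^{-1/2}\sum_{\bm x\in L}\omega^{(x_1+\dots+x_N)^3}|\bm x\rangle.
\]
Let $\mathcal C_0$ be the span of these $p^{N-1}$ orthonormal vectors.
The code is $\mathcal C_0\otimes(\C^k)^{\otimes N}$.

For each $P$, the map $T_P(x\otimes a)=I_{P,a}Vx$ is an isometry.
The projector $\Pi_P$ onto its range projects the $\C^p$ factors outside $P$ onto $\mathcal C_0$, and acts trivially on all other factors.
The matrix $G$ consists of the blocks $T_P^\dag T_Q$, and its diagonal blocks are identities.
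It is therefore enough to show that $\|\Pi_Q\Pi_P\|\le2/\sqrt p$ for $P\ne Q$.
We may ignore the $\C^k$ factors.

Let $\bm e_P,\bm e_Q\in\F_p^{N+t}$ be the indicator vectors of the complements of $P$ and $Q$.
They are linearly independent.
Let $s$ be the number of positions outside $P\cup Q$.
Since $t<N$ and $P\ne Q$, we have $1\le s\le N-1$.

Both projectors preserve the span of each affine plane
\[
\{\bm y+r\bm e_P+r'\bm e_Q:r,r'\in\F_p\}.
\]
Fix such a plane and denote its points by $|r,r'\rangle$.
Let $\alpha$ and $\beta$ be the sums of the coordinates of $\bm y$ outside $P$ and outside $Q$, respectively.
On this plane, the ranges of $\Pi_P$ and $\Pi_Q$ have the orthonormal bases
\begin{align*}
|\xi_{r'}\rangle&=p^{-1/2}\sum_r\omega^{(\alpha+Nr+sr')^3}|r,r'\rangle,\\
|\zeta_r\rangle&=p^{-1/2}\sum_{r'}\omega^{(\beta+sr+Nr')^3}|r,r'\rangle.
\end{align*}
Thus $\langle\zeta_r|\xi_{r'}\rangle=p^{-1}\omega^{(\alpha+Nr+sr')^3-(\beta+sr+Nr')^3}$.
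The terms of the exponent that contain both variables are
\[
3Ns(N-s)(r^2r'-rr'^2)+6Ns(\alpha-\beta)rr'.
\]
These are also the mixed terms of $h(r-r')$, where
\[
h(z)=-Ns(N-s)z^3-3Ns(\alpha-\beta)z^2.
\]
Up to diagonal unitaries on the left and right, the matrix $(\langle\zeta_r|\xi_{r'}\rangle)$ is therefore the circulant matrix $(p^{-1}\omega^{h(r-r')})$.
Its singular values are $p^{-1}|\sum_z\omega^{h(z)+jz}|$ for $j\in\F_p$.

Weil's bound \cite{Weil} states that $|\sum_z\omega^{f(z)}|\le(\deg f-1)\sqrt p$ when $1\le\deg f<p$.
Since $p>N$, the polynomial $h$ has degree exactly three over $\F_p$.
Every singular value is thus at most $2/\sqrt p$.
\end{proof}

We now prove two upper bounds.
The first measures the cost of not knowing the positions.

\begin{lem}\label{positions}
For all $N,t,q$, we have $K(t,0)\le q^N\sqrt{1/m+1/q}$.
\end{lem}

\begin{proof}
For each $P$ and each word $a$, let $|v_{P,a}\rangle=\sum_x|x\rangle\otimes I_{P,a}|x\rangle$, where $x$ ranges over the words of length $N$.
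For uniformly random $x$,
\[
\langle v_{Q,b}|v_{P,a}\rangle=q^N\Pr[I_{P,a}x=I_{Q,b}x].
\]
The sum of these probabilities over $b$ is the probability that deleting the positions $Q$ from $I_{P,a}x$ returns $x$.
If $Q\ne P$, this event forces a particular letter of $x$ to equal another letter of $x$ or a letter of $a$.
Its probability is then at most $1/q$.
Bounding the norm of the matrix of inner products by its row sums gives
\[
\sum_{P,a}|v_{P,a}\rangle\langle v_{P,a}|\le q^N(1+m/q)\,\Id.
\]

Write Alice's state as $|\psi\rangle=\sum_xF|x\rangle\otimes|x\rangle$, so that $FF^\dag=\rho_A$.
If $P$ and $a$ are chosen uniformly, the shared state satisfies
\[
\rho_{AB}\le\frac{q^N(1+m/q)}{mq^t}\,\rho_A\otimes\Id
=\lambda\,\rho_A\otimes\frac{\Id}{q^{N+t}},
\qquad\lambda=q^{2N}\Big(\frac1m+\frac1q\Big).
\]
The mutual information is at most the relative entropy from $\rho_{AB}$ to this product state.
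Hence $I(A;B)\le\log\lambda$, and Fact \ref{sq} gives the claim.
\end{proof}

The second bound uses the fact that $\E_{t,0}$ contains operators which antisymmetrize a transmitted qudit with its inserted neighbours.
The entropy calculation follows the methods of \cite{CSW,TGW}.

\begin{lem}\label{antisym}
Let $1\le n\le q$ and $t\ge N(n-1)$.
Then $K(t,0)\le(2q/n)^N$.
If $n=q$, then $K(t,0)=1$.
\end{lem}

\begin{proof}
Let $\Pi_\wedge$ be the projector onto the antisymmetric subspace of $H^{\otimes n}$.
Its partial trace over $n-1$ qudits is a multiple of the identity.
Thus, for a suitable $c>0$,
\[
Wx=c\sum_a\Pi_\wedge(x\otimes a)\otimes a
\]
defines an isometry $W:H\to B_0\otimes E_0$.
Here $a$ ranges over the words of length $n-1$, and $B_0$ and $E_0$ consist of $n$ and $n-1$ qudits.
Split $E_0$ into parts $E_0'$ and $E_0''$ of $j=\lfloor(n-1)/2\rfloor$ and $j'=n-1-j$ qudits.

Apply $W$ to each of the $N$ transmitted qudits.
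Give Bob the $N$ systems of type $B_0$, followed by $t-N(n-1)$ qudits in the state $|0\rangle$.
Each map $x\mapsto\Pi_\wedge(x\otimes a)$ is a linear combination of insertions.
The shared state is therefore supported on $(\Id\otimes\E_{t,0})|\psi\rangle$, and the protocol succeeds on it.

Let $E'$ and $E''$ collect the systems of types $E_0'$ and $E_0''$.
The state of $ABE'E''$ is pure, so Fact \ref{sq} gives
\[
2\log K\le I(A;B|E')=S(B|E')+S(B|E'').
\]
Conditional entropy is subadditive.
The right side is thus at most $N$ times the maximum of $S(B_0|E_0')+S(B_0|E_0'')$ over one-qudit inputs to $W$.
This function is concave in the input.
It is also unitarily invariant, since $WU=(U^{\otimes n}\otimes\bar U^{\otimes(n-1)})W$.
Its maximum is therefore attained at $\Id/q$.

Purify this input with a qudit $A_0$.
The output is maximally entangled between the antisymmetric subspaces of $B_0$ and $A_0E_0$.
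Any $i$ qudits of $A_0E_0$ then have entropy $\log\binom qi$.
Consequently,
\[
S(B_0|E_0')+S(B_0|E_0'')
=\log\frac{\binom q{j'+1}\binom q{j+1}}{\binom qj\binom q{j'}}
=\log\frac{(q-j)(q-j')}{(j+1)(j'+1)}.
\]
This is at most $2\log(2q/n)$, and it is zero when $n=q$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main theorems}\label{prf}

\begin{proof}[Proof of Theorem \ref{main1}]
For the lower bound in part 1, we may assume that $q\ge N+t$.
Alice sends one half of each of $N$ copies of $|\Phi_q\rangle$.
After $t$ insertions the state is supported on $\mathcal W$ with $n=N+t$, and Lemma \ref{distinct} applies.

For the other claims of part 1, apply Lemma \ref{antisym} with $n=\min\{q,\lfloor t/N\rfloor+1\}$.
Either $n=q$, which holds whenever $t\ge(q-1)N$, or $n\ge(t+1)/N$.

For part 2, Bertrand's postulate gives a prime $p$ with $36m^2\le p\le72m^2$.
Since $m>N$, we have $p>\max\{N,3\}$.
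We use qudits of dimension $q'=p\lfloor q/p\rfloor$.
As $q\ge2Np$, we have $(q')^N\ge q^N(1-Np/q)\ge q^N/2$.

Lemma \ref{cubic} gives a code of dimension $(q')^N/p$ with $\frac23\Id\le G\le\frac43\Id$.
These inequalities also hold for every subcode.
Choose a subcode whose dimension is a power of two and at least $(q')^N/(2p)$.
Lemma \ref{relax}, with $g=\frac23\Id$, gives a two-message protocol of dimension at least
\[
\frac{(q')^N}{4p}\ge\frac{q^N}{576\,m^2}.
\]
The upper bound follows from Lemma \ref{positions} and $q\ge m$.
\end{proof}

We divide the proof of Theorem \ref{main2} into its two parts.

\begin{proof}[Proof of Theorem \ref{main2}, part 1]
Some vector $(\Id\otimes I_{P,a}D_{Q,b})|\psi\rangle$ is nonzero, and its Schmidt rank is at most $q^{N-t_2}$.
A branch cannot increase the Schmidt rank, so $K\le q^{N-t_2}$.

Suppose that $u\ge N$ and $K\ge2$.
Put $n=N-t_2$, so that $1\le n\le\min\{t_1,t_2\}$.
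Contract the last $t_2-n$ qudits of $|\psi\rangle$ with a word for which the resulting vector $|\psi'\rangle$ is nonzero.
This leaves $2n$ transmitted qudits, which we divide into two halves.
Deleting one half and inserting $n$ qudits in its place gives, by linearity, every operator on that half.
We use the other $t_1-n$ insertions to append qudits in the state $|0\rangle$, and absorb this step into Bob's operators.

By (\ref{branch}), we have $(X\otimes YE)|\psi'\rangle\in\C|\Phi_K\rangle$ whenever $E$ acts on only one half.
Choose a branch with $(X\otimes Y)|\psi'\rangle\ne0$, and write
\[
(X\otimes\Id)|\psi'\rangle=\sum_i|i\rangle|v_i\rangle,\qquad Y=\sum_j|j\rangle\langle w_j|.
\]
Then $\langle w_j|E|v_i\rangle=\lambda(E)\delta_{ij}$ for all such $E$, and $\lambda(\Id)\ne0$.

Regard $v_i$ and $w_j$ as square matrices of order $q^n$.
The operators on the first half give $v_iw_j^\dag=\delta_{ij}M$ for a matrix $M$ with $\Tr M=\lambda(\Id)$.
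The operators on the second half give $w_j^\dag v_i=0$ for $i\ne j$.
Hence
\[
M^2=v_0(w_0^\dag v_1)w_1^\dag=0.
\]
A nilpotent matrix has trace zero, which contradicts $\lambda(\Id)\ne0$.
\end{proof}

For part 2 we attach classical labels to the qudits, as in \cite{LTY}.
The next lemma uses the self-matching strings of Haeupler and Shahrasbi \cite{HS} and the repeated matching procedure of Haeupler, Shahrasbi and Sudan \cite{HSS}.

\begin{lem}\label{lists}
For all $\eta,\gamma>0$ there are integers $\Lambda,r$ such that, for every $N$, some string $\sigma\in[\Lambda]^N$ has the following property.
Suppose that $\sigma$ undergoes $t_2$ deletions and then $t_1\le\gamma N$ insertions.
From the received string alone, one can form disjoint lists $L_1,\dots,L_N$ of received positions, each of size at most $r$, such that $L_i$ contains the position of the $i$th transmitted symbol for all but at most $t_2+\eta N$ indices $i$.
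\end{lem}

\begin{proof}
Put $r=\lceil2(1+\gamma)/\eta\rceil$, $\theta=\eta/(2r)$ and $\Lambda=\lceil4^{1/\theta}\rceil$.
A \emph{self-matching} of size $\ell$ is a pair of increasing sequences $(i_h)_{h\le\ell}$ and $(j_h)_{h\le\ell}$ with $i_h\ne j_h$ and $\sigma_{i_h}=\sigma_{j_h}$ for all $h$.
An increasing partial map without fixed points has no cycles, so the edges $\{i_h,j_h\}$ form a forest.
For uniformly random $\sigma$, the $\ell$ equalities therefore hold with probability $\Lambda^{-\ell}$.
There are at most $4^N$ pairs of sequences.
Thus some $\sigma$ has no self-matching of size greater than $\theta N$.

Repeat the following step $r$ times.
Find a longest common subsequence of $\sigma$ and the received symbols that are not yet in a list, and add each matched position to the list of its matched index.

Suppose that $z$ surviving symbols never enter a list.
They form a common subsequence in every round, so $rz\le(1+\gamma)N$ and $z\le\eta N/2$.
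In each round, the surviving symbols that enter a wrong list define a self-matching.
Their total number is therefore at most $r\theta N=\eta N/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}, part 2]
We may assume that $N-u>\varepsilon N$.
Take $\Lambda,r,\sigma$ from Lemma \ref{lists} with $\eta=\varepsilon/4$, and put $b=\lfloor\log(q/(\Lambda r))\rfloor$.
We use the subspace $\C^\Lambda\otimes\C^{r2^b}$ of $H$.
Alice's $i$th qudit carries the label $|\sigma_i\rangle$ and one half of $|\Phi_{r2^b}\rangle$.
By (\ref{branch}), it suffices to consider a fixed generator of $\E_{t_1,t_2}$.

Bob measures the labels, forms the lists, and tells Alice which lists are empty.
Let $n_0$ be the number of empty lists.
The lists are disjoint and Bob holds $N+t_1-t_2$ qudits, so
\begin{equation}\label{empty}
n_0\ge\max\{0,t_2-t_1\}=2t_2-u.
\end{equation}
Call $i$ \emph{good} if $L_i$ contains the $i$th transmitted qudit.
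Among the indices with nonempty lists, at most $s=\lfloor t_2+\eta N\rfloor-n_0$ are not good.

Bob pads each nonempty list to size $r$ with qudits in a fixed state.
For each such list, the parties apply Lemma \ref{distinct} in dimension $r2^b$, with one qudit on Alice's side and $r$ on Bob's side.
Each application outputs a block of $b$ qubit pairs.
If $i$ is good, the block is exactly $|\Phi_2\rangle^{\otimes b}$.
By linearity, this holds even when the other members of $L_i$ are entangled with other systems.

They now hold $b(N-n_0)$ pairs.
The state is supported on the Bell vectors that differ from $|\Phi_2\rangle^{\otimes b}$ in at most $s$ blocks, and there are at most $2^N4^{bs}$ such vectors.
By Lemma \ref{hash} and (\ref{empty}), the number of exact pairs they obtain is at least
\begin{align*}
b(N-n_0-2s)-N-5
&\ge b(N-u-\varepsilon N/2)-6N\\
&\ge(N-u-\varepsilon N/2)\log q-N\big(\log(2\Lambda r)+6\big).
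\end{align*}
This is at least $(N-u-\varepsilon N)\log q$ once $(\varepsilon/2)\log q\ge\log(2\Lambda r)+6$.
They keep $\lceil(N-u-\varepsilon N)\log q\rceil$ pairs and discard the rest.
\end{proof}

\begin{proof}[Proof of Proposition \ref{order}]
Fix a nonzero outcome of the operations that Alice performs before hearing from Bob, and absorb it into $|\psi\rangle$.
What remains is a measurement by Bob, followed by a channel of Alice that depends on his outcome.

Take two copies of $|\psi\rangle$, with retained systems $A$ and $A'$.
Give Bob both transmitted blocks, followed by $t-N$ qudits in the state $|0\rangle$.
The states of $AB$ and of $A'B$ are both supported on $(\Id\otimes\E_{t,0})|\psi\rangle$.
Let Bob measure, and apply Alice's channel to both $A$ and $A'$.
Bob's output is then in the pure state $|\Phi_K\rangle$ with each of two different systems.
This is possible only for $K=1$.
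\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{conc}

The equivalence of Shibayama and Ouyang survives classical messages from the sender.
Over large alphabets it does not survive one message in each direction, even if we compare only the optimal dimensions.
A small instance is $N=2$ and $q=12$, where $K(1,0)\ge16$ and $K(0,1)\le12$.

Three questions remain open.
We have not decided whether a separation exists for $q=2$.
The coefficient of $\log\binom{N+t}{t}$ in the loss of Theorem \ref{main1}, part 2, is located only between $1/2$ and $2$.
Finally, when both kinds of error occur and $u<N$, our bounds place the number of protected qudits for large $q$ between $N-u-o(1)$ and $N-t_2$.

\end{document}
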